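# A Short Proof of Exact Recovery for Weighted Graph Clustering with Non-Uniform Uncertainties

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Chen, Lim and Xu (2014) on weighted graph clustering. In their model, $n$ nodes form clusters of size at least $K$, and each pair is observed independently with an i.i.d. error probability $P_{ij}\le 1/2$. The pair receives a weight $B_{ij}=f(P_{ij})\in[0,b]$. The theorem says that a weighted convex program recovers the clusters exactly, with probability at least $1-n^{-10}$, when

$$\mathbb E\big[(\tfrac12-P_{ij})B_{ij}\big]\ge \frac{c_0}{K}\Big(b\log n+\sqrt{\mathbb E[B_{ij}^2]\,n\log n}\Big).$$

The standard argument for such results uses a matrix concentration theorem, a separate scalar one, and the subdifferential of the nuclear norm. We replace both concentration theorems by one moment inequality whose proof takes a few lines, and we check optimality directly. The proof covers both the nuclear norm and the semidefinite relaxation, and gives $c_0=200$.

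## 1. Introduction

In graph clustering, one observes noisy indications of which pairs of nodes belong together and tries to reconstruct the groups. Some of these observations may be much more reliable than others. Chen, Lim and Xu (2014) proposed to weight each pair according to its reliability and to solve a convex relaxation of the weighted problem. Their main theorem gives a condition for exact recovery under any bounded weighting rule and any distribution of the error probabilities. Their guarantees for likelihood weights, partially observed graphs and resource allocation are derived from it.

The difficulty in such a theorem is to control the noise in two senses. The noise matrix must have small spectral norm, and the total noise between any one node and any one cluster must be small. Both bounds must depend on the variance of the weights as well as on their maximum, since otherwise the result is too weak for sparsely observed graphs. The two bounds are usually taken from two different concentration theorems.

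**Our contributions:**

We prove the theorem in full without using any concentration theorem. The two bounds turn out to be one computation. A diagonal entry of the $q$-th power of the noise matrix, and the $q$-th power of a node-to-cluster sum, are both sums of products of $q$ noise entries, with at most $n$ choices for each successive factor. We bound the expectation of any such sum one factor at a time, charging one price for an entry that is new and another for an entry that has already appeared (Lemma 1). A single use of Markov's inequality then gives both bounds.

The remaining step is deterministic (Lemma 2). It is the known optimality argument, with a direct check in place of the subdifferential formula. Besides Markov's inequality, the proof needs only basic linear algebra.

### 1.1. Related Work

**Exact recovery by convex relaxation:** The simplest earlier argument we know for programs of this type is that of Chen & Xu (2016) for the planted partition model; see also Jalali et al. (2015). It splits the noise along the tangent space of the low-rank matrices at the true solution. One part is controlled through a subgradient of the nuclear norm and a spectral norm bound, and the other through the scalar Bernstein inequality. In the weighted setting, the matrix Bernstein inequality (Tropp, 2012) supplies the spectral bound. Lim et al. (2017) extend the weighted theorem to general pairwise observations.

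Our comparisons refer to this argument. The proceedings text of Chen et al. (2014) does not include its proof, and we have not consulted the supplement. The matrix $G$ in Lemma 2 is a multiple of the usual subgradient, and we claim no novelty for it. Similar projections appear in the dual certificates surveyed by Li et al. (2021).

**Matrix concentration:** Tropp (2012) derives the matrix Bernstein inequality from Lieb's concavity theorem. More elementary treatments of sums of independent matrices use exchangeable pairs (Mackey et al., 2014) or symmetrization and the matrix Khintchine inequality (Tropp, 2016). Bandeira & van Handel (2016) obtain sharper bounds for independent entries. The theorem considered here needs neither this generality nor this precision.

**The trace method:** Bounding a spectral norm by counting closed walks is classical (Füredi & Komlós, 1981). Lemma 1 is closest to two recent versions of the method. Hsieh, Kothari & Mohanty (2023) classify steps as new or old, and bound the number of old choices by the length of the walk. Hsieh, Kothari, Potechin & Xu (2023) distribute the weight of a walk among its steps and bound each step locally. We borrow both ideas. Our prices are valid for every sequence of entries, so we never need to sort walks by shape or by number of distinct edges. The same prices handle the scalar sums.

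## 2. Problem Setup and Algorithm

We recall the setting of Chen et al. (2014). Logarithms are natural. We write $\|M\|$ for the spectral norm, $\|M\|_*$ for the sum of the singular values, and $\langle M,N\rangle=\sum_{i,j}M_{ij}N_{ij}$. The singular value decomposition of $N$ gives $\langle M,N\rangle\le\|M\|\,\|N\|_*$.

### 2.1. Model

The nodes $1,\dots,n$ are partitioned into clusters, each with at least $K$ nodes. Set $Y^*_{ij}=1$ if $i$ and $j$ lie in the same cluster, and $Y^*_{ij}=0$ otherwise.

Independently for each pair $i\le j$, an error probability $P_{ij}$ is drawn from a fixed distribution on $[0,\frac12]$. Given $P_{ij}$, the observation $A_{ij}$ equals $Y^*_{ij}$ with probability $1-P_{ij}$ and equals $1-Y^*_{ij}$ otherwise. The matrices $P$ and $A$ are symmetric. Section 4.4 treats other conventions for the diagonal and for symmetry.

### 2.2. The Convex Program

Fix a function $f$, and put $B_{ij}=f(P_{ij})$ and $W_{ij}=B_{ij}(2A_{ij}-1)$. The program is

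$$\max_{Y\in\mathbb R^{n\times n}}\ \langle W,Y\rangle\qquad\text{s.t.}\quad Y\in\mathcal S,\quad 0\le Y_{ij}\le 1\ \ \forall i,j, \tag{1}$$

where $\mathcal S$ is one of the sets

$$\mathcal S_{\rm nuclear}=\{Y:\|Y\|_*\le n\},\qquad \mathcal S_{\rm psd}=\{Y: Y\succeq0,\ \operatorname{trace}(Y)\le n\}.$$

Since $Y^*$ is positive semidefinite with trace $n$, we have $Y^*\in\mathcal S_{\rm psd}\subseteq\mathcal S_{\rm nuclear}$.

## 3. Main Theorem

The following is Theorem 1 of Chen et al. (2014), with an explicit constant.

**Theorem 1.** *In the model of Section 2, let $b>0$ be such that $0\le B_{ij}\le b$ almost surely, and assume*

$$\mathbb E\Big[\Big(\frac12-P_{ij}\Big)B_{ij}\Big]\ \ge\ 200\left(\frac{b\log n}{K}+\frac{\sqrt{\mathbb E[B_{ij}^2]\,n\log n}}{K}\right). \tag{2}$$

*Then, with probability at least $1-n^{-10}$, the matrix $Y^*$ is the unique optimal solution of (1) for both choices of $\mathcal S$.*

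**Remark 1.** *The clusters may be of any number and of unequal sizes. The quantities $b$, $K$, $f$ and the distribution of $P_{ij}$ may all depend on $n$.*

## 4. Proof of the Main Theorem

### 4.1. A Moment Inequality

**Lemma 1.** *Let $\{\xi_e\}$ be finitely many independent random variables with $\mathbb E\xi_e=0$, $\mathbb E\xi_e^2\le\sigma^2$ and $|\xi_e|\le a$, where $a>0$. Let $\mathcal T$ be a set of index sequences $(e_1,\dots,e_q)$ in which, for each $t$, any given $e_1,\dots,e_{t-1}$ is followed by at most $n$ different values of $e_t$. Then*

$$\sum_{(e_1,\dots,e_q)\in\mathcal T}\big|\mathbb E[\xi_{e_1}\cdots\xi_{e_q}]\big|\ \le\ \Big(\frac{n\sigma^2}{a}+qa\Big)^q .$$

*Proof.* For every $k\ge1$ we have

$$|\mathbb E\xi_e^k|\le\frac{\sigma^2}{a}\cdot a^{k-1},$$

because the left side is zero for $k=1$ and at most $\sigma^2a^{k-2}$ for $k\ge2$. Give step $t$ the price $\sigma^2/a$ if $e_t\notin\{e_1,\dots,e_{t-1}\}$, and the price $a$ otherwise. By independence, each term of the sum is at most the product of its $q$ prices.

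Given $e_1,\dots,e_{t-1}$, at most $n$ choices of $e_t$ are new and fewer than $q$ are repeats. The prices of all these choices therefore add up to at most $n\sigma^2/a+qa$. Summing over $e_q$, then over $e_{q-1}$, and so on down to $e_1$, proves the claim. ∎

### 4.2. A Deterministic Inequality

Let $H_{ij}=2Y^*_{ij}-1$, which is $+1$ within clusters and $-1$ across them.

**Lemma 2.** *Let $W=\mu H+Z$, where $\mu\in\mathbb R$ and $Z$ is symmetric. Suppose that*

$$\|Z\|\le\lambda\qquad\text{and}\qquad\Big|\sum_{j\in C}Z_{ij}\Big|\le\lambda\quad\text{for every node $i$ and cluster $C$.} \tag{3}$$

*Then every $Y\in[0,1]^{n\times n}$ with $\|Y\|_*\le n$ satisfies*

$$\langle W,Y^*-Y\rangle\ \ge\ \Big(\mu-\frac{4\lambda}{K}\Big)\sum_{i,j}|Y^*_{ij}-Y_{ij}|.$$

*Proof.* Let $\Pi$ be the orthogonal projection that averages over clusters. Thus $\Pi_{ij}=1/|C|$ if $i$ and $j$ lie in the same cluster $C$, and $\Pi_{ij}=0$ otherwise. Put

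$$G=\lambda\Pi+(I-\Pi)Z(I-\Pi).$$

This matrix acts as multiplication by $\lambda$ on the range of $\Pi$, and maps the orthogonal complement to itself with norm at most $\|Z\|$. Hence $\|G\|\le\lambda$ and $GY^*=\lambda Y^*$, so

$$\langle G,Y\rangle\le\lambda\|Y\|_*\le\lambda n=\langle G,Y^*\rangle. \tag{4}$$

Expanding $G$ gives

$$W-G=\mu H+\big(Z\Pi+\Pi Z-\Pi Z\Pi-\lambda\Pi\big).$$

Each of the four matrices in parentheses has entries of absolute value at most $\lambda/K$. For $Z\Pi$ and its transpose $\Pi Z$, this follows from (3). The entries of $\Pi Z\Pi$ are averages of entries of $Z\Pi$, and those of $\Pi$ lie in $[0,1/K]$.

Finally, $0\le Y_{ij}\le1$ gives $H_{ij}(Y^*_{ij}-Y_{ij})=|Y^*_{ij}-Y_{ij}|$. Together with (4), this yields

$$\langle W,Y^*-Y\rangle\ge\langle W-G,Y^*-Y\rangle\ge\Big(\mu-\frac{4\lambda}{K}\Big)\sum_{i,j}|Y^*_{ij}-Y_{ij}|. \qquad ∎$$

### 4.3. Proof of Theorem 1

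The case $n=1$ is trivial, so let $n\ge2$. Write

$$\mu=\mathbb E[(1-2P_{ij})B_{ij}],\qquad\sigma^2=\mathbb E[B_{ij}^2],\qquad\Delta=b\log n+\sigma\sqrt{n\log n}>0.$$

Condition (2) reads $\mu K\ge400\Delta$. Conditioning on $P_{ij}$ shows that $\mathbb EW=\mu H$. The entries of $Z=W-\mu H$, indexed by unordered pairs, are thus independent and centered, with $|Z_{ij}|\le2b$ and $\mathbb EZ_{ij}^2\le\sigma^2$.

Since $3\log n>2$, there is an even integer $q$ with $13\log n\le q\le16\log n$. Consider

$$\Phi=\sum_i (Z^q)_{ii}+\sum_{i}\sum_{C}\Big(\sum_{j\in C}Z_{ij}\Big)^q,$$

where $C$ runs over the clusters. As $q$ is even, the first sum is at least $\|Z\|^q$ and all terms of the second are nonnegative. So $\Phi\le\lambda^q$ implies (3).

Each of the at most $n+n^2$ terms of $\Phi$ expands into a sum of the kind in Lemma 1:

- $(Z^q)_{ii}$ is a sum over closed walks of length $q$ from $i$. Such a walk is determined by its sequence of pairs, and each step has at most $n$ choices.
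- $(\sum_{j\in C}Z_{ij})^q$ is a sum over sequences of $q$ pairs $\{i,j\}$ with $j\in C$. Each step has $|C|\le n$ choices.

Apply Lemma 1 with $a=2b+\sigma\sqrt{n/q}$, for which

$$\frac{n\sigma^2}{a}+qa\le2bq+2\sigma\sqrt{nq}\le32\Delta.$$

We obtain $\mathbb E\Phi\le(n+n^2)(32\Delta)^q$. With $\lambda=96\Delta$, Markov's inequality gives

$$\mathbb P(\Phi>\lambda^q)\le(n+n^2)\,3^{-q}\le n^3e^{-q}\le n^{-10}.$$

Outside this event, (3) holds. Since $4\lambda=384\Delta<\mu K$, Lemma 2 shows that $\langle W,Y^*\rangle>\langle W,Y\rangle$ for every $Y\ne Y^*$ that is feasible for (1) with $\mathcal S=\mathcal S_{\rm nuclear}$. The set $\mathcal S_{\rm psd}$ is contained in $\mathcal S_{\rm nuclear}$ and contains $Y^*$, so the conclusion holds for it too. ∎

### 4.4. Other Conventions

The theorem holds with the same constant under the other natural readings of the model.

**Remark 2 (The diagonal).** *One may prefer to set $A_{ii}=0$, $A_{ii}=1$ or $B_{ii}=0$. Replacing the diagonal of $W$ by arbitrary values in $[-b,b]$ changes $Z$ by a diagonal matrix with entries of absolute value at most $2b\le3\Delta$. Then (3) holds with $\lambda=99\Delta$, and $4\lambda=396\Delta<\mu K$ still.*

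**Remark 3 (Ordered pairs).** *Suppose all $n^2$ ordered pairs are drawn independently. In $\Phi$, replace $Z^q$ by $(ZZ^\top)^{q/2}$ and add the terms $(\sum_{j\in C}Z_{ji})^q$. Each successive factor again has at most $n$ choices, so Lemma 1 bounds the failure probability by $(n+2n^2)3^{-q}\le n^4\cdot n^{-14}$. Lemma 2 used symmetry only to bound the entries of $\Pi Z$, and the added terms now provide that bound.*

## 5. Conclusion

We proved the recovery theorem of Chen et al. (2014) from one elementary moment inequality and one deterministic comparison. The spectral bound and the node-to-cluster bounds follow from the same sum over new and repeated entries.

The count is crude, since it allows up to $q$ repeats at every step. This is the source of the factor $\sqrt{\log n}$ in our spectral bound, which condition (2) already permits. Sharper recovery conditions would need a finer estimate, such as that of Bandeira & van Handel (2016).
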